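# THE ADDITIVE EFFECT OF DIMENSION AND MEMORY ON EMPIRICAL ESTIMATES IN CHANCE CONSTRAINED STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Kaňková [7] bounded the errors of the empirical feasible set and optimal value of a program with $l$ joint chance constraints and a random right-hand side. Her probability bounds are exponential for independent samples but only polynomial for $\Phi$-mixing ones, and the resulting rate deteriorates with $l$.

We prove an exponential bound for every strictly stationary $\Phi$-mixing sample, however slowly $\Phi$ decreases. If $\Phi(\tau)\le 1/100$, the sample size
$$N\ge C\tau(1-\alpha)\,(l+e^{C\Lambda_N}u)/t^2$$
determines the feasible set up to an error $t\le1-\alpha$ in the level $\alpha$, with probability at least $1-e^{-u}$, $u\ge1$. Here $e^{C\Lambda_N}=N^{o(1)}$ is an explicit measure of the memory beyond lag $\tau$. Thus dimension and memory add instead of multiplying. Under the monotonicity, density and Lipschitz assumptions of [7], the Hausdorff distance and the optimal value converge at the rate $N^{-1/2}e^{C\Lambda_N}$. For fixed $\alpha\ge1/2$, small $t$ and $2\le u\le\sqrt{N/\tau}$, lower bounds valid for all estimates show that both terms are needed, up to the constants, including the one in the exponent.

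## 1. INTRODUCTION

Let

- $\xi$ be a random vector in $\mathbb R^l$,
- $\{\xi^k\}_{k=-\infty}^{\infty}$ be a strictly stationary sequence whose members are distributed as $\xi$,
- $P_N$ and $E_N$ be the empirical measure and expectation given by $\xi^1,\dots,\xi^N$,
- $f:\mathbb R^n_+\to\mathbb R^l$ be a mapping, and $g(x,z)$ be a real function measurable in $z$.

Inequalities between vectors are componentwise. We put
$$X(\alpha)=\{x\ge0: P\{f(x)\le\xi\}\ge\alpha\},\qquad X_N(\alpha)=\{x\ge0: P_N\{f(x)\le\xi\}\ge\alpha\}.$$
For $\alpha\in(0,1)$ we study the inclusions
$$X(\alpha+t)\subset X_N(\alpha)\subset X(\alpha-t),\tag{1}$$
the Hausdorff distance $\Delta[X(\alpha),X_N(\alpha)]$, and the error
$$e_N=\Big|\inf_{X(\alpha)}Eg(x,\xi)-\inf_{X_N(\alpha)}E_Ng(x,\xi)\Big|.$$

The bounds of [7] give the last two quantities the order $(\ln N/N)^{1/(2l)}$ for independent samples and $N^{-1/(l(n+2))}$ for summable $\Phi$. The independent case is now much better understood. Henrion and Römisch [5] derived exponential bounds from stability in the Kolmogorov metric. Luedtke and Ahmed [8] obtained sample sizes linear in $l$, with logarithmic factors.

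For dependent samples, the analysis of sample average approximation in [16] assumes $\sum\Phi(k)<\infty$, as does Rio's Hoeffding inequality [13]. For a single sum, the inequality of Peligrad, Utev and Wu [12] reduces this to $\sum\Phi(k)/\sqrt k<\infty$. Limit theorems for empirical processes are known under logarithmic $\rho$-mixing rates [1], [14].

The works closest to ours are [4] and [17]. Deb and Mukherjee [4] recover the independent rate under polynomial, non-summable $\beta$-mixing for sufficiently large non-Donsker classes. Ziemann et al. [17] move the mixing time into higher order terms, but their leading term is a product of the complexity and a long-run variance.

We show that under $\Phi$-mixing this product can be replaced by a sum, with no condition on the rate of mixing. The main step is a maximal inequality for arbitrary finite classes of bounded functions (Lemma 5). To our knowledge its additive form is new.

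Our bound for (1) needs no assumption on $f$ or on the law of $\xi$. For the other two quantities we use the following assumptions, taken from [7].

i) $f$ is continuous, $f(0)=0$, and for some $\gamma_1>0$ we have $f_i(x)-f_i(x')\ge\gamma_1\sum_j(x_j-x_j')$ for all $i$ and all $x\ge x'\ge0$.

ii) $\xi$ takes values in $\prod_{i=1}^l[0,c_i]$ and has there a density between $\vartheta_1>0$ and $\vartheta_2$.

iii) For some $\delta>0$, on $\mathcal D=\{x\ge0:\operatorname{dist}(x,X(\alpha))\le\delta\}$ we have $|g|\le M$, and $g(\cdot,z)$ is Lipschitz with a constant $L$ independent of $z$.

**Remark.** Under i) and ii), $X(\alpha)$ is bounded and contains $0$. The Lipschitz condition on $f$ imposed in [7] is not needed.

## 2. SOME AUXILIARY DEFINITIONS

Let $\mathcal B(a,b)$ be the $\sigma$-algebra generated by $\xi^k$, $a\le k\le b$.

**Definition 1.** Let $\tau\in\mathbb N$ and let $\Phi\ge0$ be nonincreasing with $\Phi(\tau)\le1/100$. The class $\mathcal M(\tau,\Phi)$ consists of the strictly stationary sequences satisfying
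$$|P(A_1\cap A_2)-P(A_1)P(A_2)|\le\Phi(k)P(A_1)$$
for all $k\ge\tau$, $A_1\in\mathcal B(-\infty,0)$ and $A_2\in\mathcal B(k,\infty)$.

Every $\Phi$-mixing sequence in the sense of [7] lies in such a class. Independent sequences form the class $\mathcal M(1,0)$.

**Definition 2.** The memory of $\mathcal M(\tau,\Phi)$ is
$$\Lambda_N=\sum_{k=1}^{\lceil N/\tau\rceil}\frac{\Phi(\tau k)}{k\sqrt{\ln(ek)}}.\tag{2}$$

The letters $C$ and $c$, without subscripts, denote positive absolute constants that may change from place to place. We always have $\Lambda_N\le C\sqrt{\ln(e\lceil N/\tau\rceil)}$. Moreover, $\Lambda_N$ is bounded if and only if
$$\sum_{k\ge2}\frac{\Phi(k)}{k\sqrt{\ln k}}<\infty.\tag{3}$$

Under i) and ii) we write
$$\Gamma=\frac{\vartheta_2}{\alpha\vartheta_1\gamma_1\sum_ic_i^{-1}},\qquad r=\sup_{x\in\mathcal D}\|x\|.$$
A statement holds with probability at least $\beta$ if it is true on an event of probability at least $\beta$.

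## 3. MAIN RESULTS

### a) Upper Bounds

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $\{\xi^k\}\in\mathcal M(\tau,\Phi)$, $\alpha\in(0,1)$, $0<t\le1-\alpha$, $u\ge1$, and
$$N\ge C_0\,\frac{\tau(1-\alpha)}{t^2}\Big(l+e^{C_0\Lambda_N}u\Big).\tag{4}$$
Then

1. for every $f$ and every law of $\xi$, the inclusions (1) hold with probability at least $1-e^{-u}$;
2. if i), ii) hold and $t\le\alpha/2$, then $\Delta[X(\alpha),X_N(\alpha)]\le2\Gamma t$ with probability at least $1-e^{-u}$.

**Theorem 2.** Assume the hypotheses of Theorem 1, together with i), ii), iii), $t\le\alpha/2$ and $2\Gamma t\le\delta$. Then, with probability at least $1-2e^{-u}$,
$$e_N\le2L\Gamma t+C\sqrt{\frac\tau N}\Big(Lr\sqrt n+(Lr+M)\sqrt{e^{C\Lambda_N}u}\Big).$$

For independent samples, (4) reads $N\ge C_0(1-\alpha)(l+u)/t^2$, with no logarithmic factor.

**Corollary 1.** Let $\{\xi^k\}\in\mathcal M(\tau,\Phi)$.

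1. For each $\eta>0$ there is $C_\eta$, depending only on $\eta$, such that for $0<t\le1-\alpha$ and $u\ge1$ condition (4) follows from
$$N\ge2C_0\tau\frac{(1-\alpha)l}{t^2}+C_\eta\tau\Big(\frac{(1-\alpha)u}{t^2}\Big)^{1+\eta}.$$
2. For a fixed problem satisfying i), ii), iii), both $\Delta[X(\alpha),X_N(\alpha)]$ and $e_N$ are $O_P(N^{-1/2}e^{C\Lambda_N})$. This is always $O_P(N^{-1/2+o(1)})$, and it is $O_P(N^{-1/2})$ under (3).

The first assertion uses nothing about $\Phi$ except $\Phi(\tau)\le1/100$. When the constraints are numerous, the sample therefore behaves like $N/\tau$ independent observations, however slowly it mixes.

### b) Lower Bounds

An estimate is any measurable function of $\xi^1,\dots,\xi^N$. The first lower bound concerns the dimension.

**Theorem 3.** Let $n=l\ge48$, $f_i(x)=x_i+l^{-1}\sum_jx_j$, $\alpha\in[1/2,1)$, $0<t\le c(1-\alpha)$ and $N\ge\tau$. Suppose that an estimate $\hat X$ satisfies (1), in place of $X_N(\alpha)$, with probability at least $1/2$ for every sequence in $\mathcal M(\tau,0)$ that fulfils ii) on $[0,1]^l$ with $\vartheta_1=1/2$, $\vartheta_2=3/2$. Then
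$$N\ge c\,\tau(1-\alpha)l/t^2.$$

The second concerns the memory.

**Theorem 4.** Let $n=l=1$, $f(x)=x$, $g(x,z)=-x$, $\alpha\in(0,1)$, $2\le u\le\sqrt{N/\tau}$, and
$$t=c\min(\alpha,1-\alpha)\sqrt{\tau e^{c\Lambda_N}u/N}.$$
Every class $\mathcal M(\tau,\Phi)$ contains two sequences, fulfilling ii) on $[0,1]$ with $\vartheta_1=1/400$, $\vartheta_2=2$, with the following property. Consider any one of the requirements

- that a set estimate satisfy (1),
- that a set estimate be within Hausdorff distance $t$ of $X(\alpha)$,
- that a real estimate be within $t$ of the optimal value.

Then every estimate violates it with probability greater than $e^{-u}$ under one of the two sequences.

In particular, for this problem the rate $N^{-1/2}$ is attainable uniformly over the sequences in $\mathcal M(\tau,\Phi)$ with these density bounds if and only if (3) holds. All proofs are given in the Appendix.

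## 4. APPENDIX

We begin with the geometry of the feasible sets.

**Lemma 1.** Under i) and ii), $\Delta[X(\beta),X(\beta')]\le\Gamma\alpha(\beta'-\beta)/\beta$ for $0<\beta<\beta'\le1$.

*Proof.* Denote the bound by $a$. Since $X(\beta')\subset X(\beta)$, it suffices to approximate a point $x\in X(\beta)$. If $\sum x_j\le a$, use $0\in X(1)$.

Otherwise let $x'$ be the multiple of $x$ with $\sum(x_j-x'_j)=a$. Then $\|x-x'\|\le a$ and $0\le f_i(x')\le f_i(x)-\gamma_1a$. The box $\prod[f_i(x),c_i]$ has volume $v\ge\beta/\vartheta_2$. The box for $x'$ contains it and has volume at least $v(1+\gamma_1a\sum c_i^{-1})$. The probability thus increases by at least $\vartheta_1v\gamma_1a\sum c_i^{-1}\ge\beta'-\beta$. $\square$

For an interval $I$ of integers put
$$S_I(h)=\sum_{i\in I}\big(h(\xi^i)-Eh(\xi)\big),\qquad S_m=S_{[1,m]}.$$
For $0<p\le1$ let $\mathcal H_p$ be the set of measurable $h$ with $|h|\le1$ and $E|h(\xi)|\le p$. We write $P^s$, $E^s$ for conditioning on $\mathcal B(-\infty,s)$.

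*Up to and including Lemma 4 we assume $\tau=1$.* If $A$ and $Y$ are $\mathcal B(s+k,\infty)$-measurable and $U$ is $\mathcal B(-\infty,s)$-measurable, then (see [2, §20])
$$|P^s(A)-P(A)|\le\Phi(k),\quad|E^sY-EY|\le2\Phi(k)\|Y\|_\infty,\quad|\operatorname{cov}(U,Y)|\le2\sqrt{\Phi(k)}\,\|U\|_2\|Y\|_2.\tag{5}$$

Part a) of the next lemma is a stopping argument of the type used for $\Phi$-mixing sums by Peligrad [10].

**Lemma 2.** Let $Y_i=h_i(\xi^i)$, $1\le i\le K$, and $Y_I=\sum_{i\in I}Y_i$. Suppose that $|Y_i|\le b'\le b$ and that $E|Y_I|\le b$ for all intervals $I\subset[1,K]$. Then

a) $E^0\exp\big(|Y_{[1,K]}|/(201b)\big)\le3$;

b) if all $EY_i=0$, then $|E^0Y_{[1,K]}|\le C(\Phi(k)b+kb')$ for every $k\ge1$.

*Proof.* By Markov's inequality and (5), $P^s\{|Y_{(s,K]}|>100b\}\le1/50$ for all $s$. Let $\nu_s$ be the first $i>s$ with $|Y_{(s,i]}|>200b$, and $\nu_s=\infty$ if there is none. Conditioning at $\nu_s$ gives
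$$\tfrac{49}{50}P^s\{\nu_s\le K\}\le P^s\{|Y_{(s,K]}|>100b\},$$
so $P^s\{\nu_s\le K\}\le1/49$.

Start at $0$ and restart at each such time. The number $\kappa$ of restarts satisfies $P^0\{\kappa\ge j\}\le49^{-j}$, and $|Y_{[1,K]}|\le201b(\kappa+1)$. This proves a).

For b), let $B=\max_{0\le s\le K}\|E^sY_{(s,K]}\|_\infty$. Fix $s$ with $s+k<K$ and put
$$\nu=\min(\nu_{s+k},K),\qquad U=Y_{(s+k,\nu]},\qquad V=Y_{(\nu,K]}.$$
Then $U$ is $\mathcal B(s+k,\infty)$-measurable and $|U|\le201b$. Conditioning at $\nu$ gives $|E^{s+k}V|\le B/49$. Since $EU=-EV$,
$$|E^sY_{(s,K]}|\le kb'+|E^sU-EU|+|EV|+|E^sV|\le kb'+402\Phi(k)b+2B/49.$$
The bound is trivial when $s+k\ge K$. Maximizing over $s$ proves b). $\square$

We record two consequences. First, let $\mathcal G$ consist of at most $e^d$ functions with $|h|\le1$ and $\|S_m(h)\|_2^2\le vm$ for all $m\le N$. Then for $u\ge1$
$$\Big\|\max_{\mathcal G}|S_N(h)|\Big\|_u\le C\big(\sqrt{Nv(d+u)}+d+u\big).\tag{6}$$

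Indeed, consider one function, and let $u<N$, the other case being trivial. Cut $[1,N]$ into at most $2u$ blocks of length at most $2N/u$. Apply a) to them successively with $b=2+\sqrt{2Nv/u}$. The variable $Z=|S_N(h)|/(201b)$ satisfies $E(Z/u)^u\le Ee^Z\le9^u$, which gives (6) for $d=0$. In general use $\|\max_{\mathcal G}|S_N(h)|\|_u\le e\max_{\mathcal G}\|S_N(h)\|_{u+d}$.

Second, let $h\in\mathcal H_p$ and $m\le1/p$. Part a), with $Y_i=|h(\xi^i)|$ and $b=1$, gives $E^s\sum_{s<i\le m}|h(\xi^i)|\le C$ for $0\le s\le m$. Expanding the square of $\sum_{i\le m}|h(\xi^i)|$, we obtain
$$|E^0S_m(h)|\le C,\qquad\|S_m(h)\|_2^2\le Cpm\qquad(m\le1/p).\tag{7}$$

*In Lemmas 3 and 4, $\xi$ takes finitely many values, each with positive probability, and $1/p$ is a power of two.* Let $\mathcal I_p$ be the set of powers of two in $[1/p,N]$. Define a random variable and a seminorm by
$$A_{p,m}=\sup_{h\in\mathcal H_p}|E^0S_m(h)|,\qquad R(h)=\sum_{m\in\mathcal I_p}(pm)^{-1/2}\|E^0S_m(h)\|_2.$$

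The dyadic recursion in the next proof is that of Peligrad and Utev [11]. We add to it a bound on the square sum over all scales. The form of this bound was suggested by the theory of absolutely regular Gaussian sequences [6].

**Lemma 3.** There is a power of two $W$, independent of $p$, with $1\le W\le Ce^{C\Lambda_N}$ and
$$\sum_{m\in\mathcal I_p}(pm)^{-1/2}\|A_{p,m}\|_2\le W.\tag{8}$$
Moreover, for $h\in\mathcal H_p$ and $m\le N$,
$$\|S_m(h)\|_2\le C\sqrt{pm}\,(1+R(h)).\tag{9}$$

*Proof.* By stationarity, $\|S_{2m}(h)\|_2^2\le2\|S_m(h)\|_2^2+2\|S_m(h)\|_2\|E^0S_m(h)\|_2$. Hence
$$\|S_{2m}(h)\|_2\le\sqrt2\,\big(\|S_m(h)\|_2+\|E^0S_m(h)\|_2\big).\tag{10}$$
Together with (7), this gives (9) for powers of two. The binary expansion of $m$ gives (9) in general.

For (8), write $\mathcal I_p=\{m_0,\dots,m_J\}$ with $m_j=2^j/p$; we may assume this set is nonempty. Let $v_j=\sup_{\mathcal H_p}\|S_{m_j}(h)\|_2$ and
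$$\sigma_0=\max(1,v_0),\qquad\sigma_{j+1}=\max(\sqrt2\,\sigma_j,v_{j+1}),\qquad a_j=A_{p,m_j}/\sigma_j.$$
By (7), $\sigma_0\le C$. By the covariance bound in (5) and by (10),
$$\sqrt2\le\sigma_{j+1}/\sigma_j\le\sqrt{2.4},\qquad\sigma_{j+1}\le\sqrt2\,\sigma_j(1+\|a_j\|_2).\tag{11}$$
Binary expansion and (7) also give $\|S_I(h)\|_2\le C\sigma_j$ whenever $|I|\le m_j$ and $h\in\mathcal H_p$.

We first show that different scales are almost orthogonal. Let $h,h'\in\mathcal H_p$, $|I|\le m_i$, $|I'|\le m_j$ and $i\le j$. Put $q=\lfloor(i+j)/2\rfloor$. The expectation $E[S_{I+s}(h)S_{I'+s}(h')]$ does not depend on $s$, and we average it over $0\le s<m_q$.

The average of $S_{I+s}(h)$ is $m_q^{-1}$ times a sum of $|I|$ block sums of length $m_q$. Its $L^2$ norm is therefore at most $C2^{i-q}\sigma_q$. Also, $S_{I'+s}(h')-S_{I'}(h')$ is a difference of two block sums of length $s$, so its norm is at most $C\sigma_q$. By (11),
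$$|E[S_I(h)S_{I'}(h')]|\le C(2^{i-q}\sigma_q\sigma_j+\sigma_i\sigma_q)\le C(0.9)^{j-i}\sigma_i\sigma_j.\tag{12}$$

Now fix $0\le q\le J$, functions $h_q,\dots,h_J\in\mathcal H_p$ and numbers with $\sum_{j\ge q}\lambda_j^2\le1$. Put
$$Y_i=\sum_{j\ge q,\ m_j\ge i}\lambda_j\,\frac{h_j(\xi^i)-Eh_j(\xi)}{\sigma_j},\qquad 1\le i\le m_J.$$
Then $|Y_i|\le C2^{-q/2}$. By (12), $\|Y_I\|_2\le C$ for all intervals $I$. Lemma 2b) gives
$$\Big|\sum_{j\ge q}\lambda_jE^0S_{m_j}(h_j)/\sigma_j\Big|\le C(\Phi(k)+k2^{-q/2})\quad\text{a.s.}$$
Taking the supremum over a countable dense set of $\lambda_j$ and $h_j$, we get
$$\Big(\sum_{j=q}^Ja_j^2\Big)^{1/2}\le C(\Phi(k)+k2^{-q/2})\quad\text{a.s., for every }k\ge1.\tag{13}$$

In particular $a_j\le C$. For $q=8,16,32,\dots$, $q\le J$, take $k=2^{q/4}$. The Cauchy–Schwarz inequality yields
$$\sum_{q\le j<2q,\ j\le J}\|a_j\|_2\le C\sqrt q\,\big(\Phi(2^{q/4})+2^{-q/4}\big)\le C\!\!\sum_{2^{q/8}<k\le2^{q/4}}\frac{\Phi(k)}{k\sqrt{\ln(ek)}}+C\sqrt q\,2^{-q/4}.$$
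The ranges of $k$ are disjoint and lie in $[1,N]$. Hence $B:=\sum_{j\le J}\|a_j\|_2\le C(1+\Lambda_N)$. By (11), $2^{-j/2}\sigma_j\le Ce^B$. The left side of (8) equals $\sum_j2^{-j/2}\sigma_j\|a_j\|_2\le CBe^B$. $\square$

By (8) and (9), memory can increase the variance by a factor of order $W^2$. The next lemma is the reason for additivity. It shows that the increase is confined to a number of directions that depends on $W$ alone.

**Lemma 4.** The set $\mathcal H_p$ can be partitioned into at most $\exp(CW^{12})$ cells such that $R(h-h')\le C$ whenever $h,h'$ lie in the same cell.

*Proof.* We work in the Euclidean space with inner product $\langle h,h'\rangle=Eh(\xi)h'(\xi)$. There $E^0S_m(h)=\langle\psi_m,h\rangle$ for a random vector $\psi_m$.

For $q\le1$ let $B_q=\{z:|\psi_m(z)|>A_{q,m}/q\}$, a random set depending on $m$. Its measure $\mu$ under the law of $\xi$ is at most $q$. Otherwise the function $(q/\mu)1_{B_q}\operatorname{sign}\psi_m\in\mathcal H_q$ would contradict the definition of $A_{q,m}$. Hence $1_{B_q}\operatorname{sign}\psi_m\in\mathcal H_q$, and
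$$\langle|\psi_m|,1_{B_q}\rangle\le A_{q,m}.$$
For $q>1$ let $B_q$ be the whole space, and put $A_{q,m}=0$.

Take $p'=p/W^2$, $p''=pW^2$, and $\chi_m=\psi_m1_{B_{p''}\setminus B_{p'}}$. For $h\in\mathcal H_p$,
$$|\langle\psi_m-\chi_m,h\rangle|\le A_{p',m}+\frac p{p''}A_{p'',m},\qquad\langle\chi_m,\chi_m\rangle\le p''\Big(\frac{A_{p',m}}{p'}\Big)^2=\frac{W^6}pA_{p',m}^2.\tag{14}$$

Put $w_m=(pm)^{-1/2}\|A_{p',m}\|_2$. All sums below run over $m\in\mathcal I_p$. By (8) with $p'$ in place of $p$, the terms $w_m$ with $m\ge1/p'$ add up to at most $1$. By (7), the remaining ones add up to at most $C\sum(pm)^{-1/2}\le C$. Thus $\sum w_m\le C$. Similarly, (8) with $p''$ gives
$$\sum(pm)^{-1/2}\frac p{p''}\|A_{p'',m}\|_2\le1.$$

Define the quadratic form
$$Q(h)=\sum_{m:\,w_m>0}\frac{E\langle\chi_m,h\rangle^2}{pm\,w_m}.$$
Note that $\chi_m=0$ a.s. if $w_m=0$. By (14) and the Cauchy–Schwarz inequality,
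$$R(h)\le C+C\sqrt{Q(h)}\quad(h\in\mathcal H_p),\qquad p\operatorname{tr}Q\le W^6\sum w_m\le T:=CW^6,$$
where we take $T\ge1$.

The set $\mathcal H_p$ lies in the ball of radius $\sqrt p$. At most $T$ eigenvalues of $Q$ exceed $1/p$, and none exceeds $T/p$. Project $\mathcal H_p$ onto the span of the eigenvectors with eigenvalues above $1/p$. Cover the projection by at most $(1+2\sqrt T)^T\le e^{2T^2}$ balls of radius $\sqrt{p/T}$.

If the projections of $h$ and $h'$ lie in one ball, then $Q(h-h')\le4+4$. Since $(h-h')/2\in\mathcal H_p$, it follows that $R(h-h')\le C$. $\square$

We now return to general $\tau$, $p$ and $\xi$.

**Lemma 5.** Let $\{\xi^k\}\in\mathcal M(\tau,\Phi)$, $u\ge1$, and let $\mathcal G\subset\mathcal H_p$ have at most $e^d$ elements. Then
$$\Big\|\max_{\mathcal G}|S_N(h)|\Big\|_u\le C\big(\sqrt{NpD}+D\big),\qquad D=\tau\big(d+e^{C\Lambda_N}u\big).$$

*Proof.* First let $\tau=1$. Increasing $p$ by a factor of at most two, we may assume that $1/p$ is a power of two. Rounding the values of each $h$ towards zero and passing to the limit, we may assume that the functions take finitely many values. We then replace $\xi^k$ by $(h(\xi^k))_{h\in\mathcal G}$, so that Lemmas 3 and 4 apply.

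Choose a member of $\mathcal G$ in each cell that meets $\mathcal G$, and let $h^*$ be the one in the cell of $h$. By (9) and Lemma 4, inequality (6) applies to the functions $(h-h^*)/2$ with $v=Cp$. By (8) and (9), it applies to the functions $h^*$ with $v=CpW^2$. The logarithm of the number of functions $h^*$ is at most $\min(d,CW^{12})$. Adding the two bounds gives
$$C\big(\sqrt{Np(d+W^{14}u)}+d+u\big),$$
as required.

For general $\tau$ the claim is trivial if $N<\tau$. Otherwise split the indices into residue classes modulo $\tau$. Each subsequence belongs to $\mathcal M(1,\Phi(\tau\,\cdot))$ and contributes at most $\lceil N/\tau\rceil\le2N/\tau$ terms. Minkowski's inequality completes the proof. $\square$

A *bracket* is the set of functions lying between two measurable functions $\underline h\le\overline h$ with values in $[-1,1]$. Its *width* is $E(\overline h-\underline h)(\xi)$. The next lemma is standard chaining with brackets (cf. [9]).

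**Lemma 6.** Let $\{\xi^k\}\in\mathcal M(\tau,\Phi)$ and $\mathcal F\subset\mathcal H_p$. Suppose that for each $j\ge0$ the class $\mathcal F$ is covered by at most $e^{d(j+1)}$ brackets of width at most $p2^{-j}$. Then for $u\ge1$, with $D$ as in Lemma 5 and with probability at least $1-e^{-u}$,
$$\sup_{\mathcal F}|S_N(h)|\le C\big(\sqrt{NpD}+D\big).$$

*Proof.* Let $J\ge0$ be the least integer with $Np2^{-J}\le D$. At each level $j$, assign $h$ to a bracket containing it. Let $\pi_jh$ be a fixed member of $\mathcal F$ in that bracket, and let $w_h=\overline h-\underline h$ for the bracket at level $J$. Then
$$|S_N(h)|\le|S_N(\pi_0h)|+\sum_{j=1}^J|S_N(\pi_jh-\pi_{j-1}h)|+|S_N(w_h)|+2D.$$

There are at most $e^{2d(j+1)}$ functions $(\pi_jh-\pi_{j-1}h)/2$, and they lie in $\mathcal H_{p2^{1-j}}$. There are at most $e^{d(J+1)}$ functions $w_h/2$, and they lie in $\mathcal H_{p2^{-J}}$. By Lemma 5, the maximum of the terms of level $j$ has $L^u$ norm at most
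$$C(j+1)\big(\sqrt{Np2^{-j}D}+D\big).$$
For $1\le j\le J$ we have $D<Np2^{1-j}$, so these bounds add up to at most $C(\sqrt{NpD}+D)$. Finally, $P\{Z>e\|Z\|_u\}\le e^{-u}$ for every $Z\ge0$. $\square$

For $y\in\mathbb R^l$ let $V(y)=\{z:z_i<y_i\text{ for some }i\}$. The count below is a measure-theoretic analogue of the binomial factor familiar from constraint discarding [3].

**Lemma 7.** For every law of $\xi$, the indicators of the sets $V(y)$ with $P\{\xi\in V(y)\}\le p$ satisfy the hypothesis of Lemma 6 with $d=2l$.

*Proof.* Put $\eta=p2^{-j}/l$ and $A_0=\emptyset$. Given $y$ and $A_{i-1}$, define
$$G_i(v)=P\{\xi_i<v,\ \xi\notin A_{i-1}\},\qquad k_i=\lfloor G_i(y_i)/\eta\rfloor.$$
Let $L_i$ be the intersection and $U_i$ the union of all half-lines $(-\infty,v)$ with $\lfloor G_i(v)/\eta\rfloor=k_i$. Set
$$A_i=A_{i-1}\cup\{z:z_i\in L_i\},\qquad B=\bigcup_{i=1}^l\{z:z_i\in U_i\}.$$

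Then $A_l\subset V(y)\subset B$, and both $A_l$ and $B$ are determined by $(k_1,\dots,k_l)$. By continuity of measures,
$$P\{\xi\in A_i\setminus A_{i-1}\}\ge k_i\eta,\qquad P\{\xi_i\in U_i\setminus L_i,\ \xi\notin A_{i-1}\}\le\eta.$$
The second inequality gives $P\{\xi\in B\setminus A_l\}\le l\eta=p2^{-j}$. The first gives $\sum k_i\le p/\eta=l2^j$. The number of brackets is thus at most
$$\binom{l+l2^j}{l}\le\big(e(1+2^j)\big)^l\le e^{2l(j+1)}.\qquad\square$$

**Proof of Theorem 1.** Put $\varepsilon=1-\alpha$, $q(x)=P\{\xi\in V(f(x))\}$ and $q_N(x)=P_N\{\xi\in V(f(x))\}$. For each $j\ge1$ apply Lemmas 6 and 7 with $p=\min(1,2^j\varepsilon)$ and with $2^ju$ in place of $u$.

Let $D=\tau(l+e^{C\Lambda_N}u)$. Outside an event of probability at most $\sum_{j\ge1}e^{-2^ju}\le e^{-u}$, we have, for all $j\ge1$ and all $x$ with $q(x)\le2^j\varepsilon$,
$$|q_N(x)-q(x)|\le C2^j\big(\sqrt{\varepsilon D/N}+D/N\big)\le2^jt/8.$$
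The last step uses $t\le\varepsilon$ and (4) with $C_0$ large enough.

- If $q(x)\le\varepsilon-t$, the case $j=1$ gives $q_N(x)\le\varepsilon$.
- If $\varepsilon+t<q(x)\le2\varepsilon$, the same case gives $q_N(x)>\varepsilon$.
- If $2^{j-1}\varepsilon<q(x)\le2^j\varepsilon$ with $j\ge2$, then $q_N(x)>\frac382^j\varepsilon>\varepsilon$.

This proves (1).

Suppose now that (1) holds and $t\le\alpha/2$. By Lemma 1, every point of $X(\alpha)$ is within $\Gamma t$ of $X(\alpha+t)\subset X_N(\alpha)$. Likewise, every point of $X_N(\alpha)\subset X(\alpha-t)$ is within $2\Gamma t$ of $X(\alpha)$. $\square$

**Proof of Theorem 2.** On the event of Theorem 1 we have $X_N(\alpha)\subset\mathcal D$, and so
$$e_N\le2L\Gamma t+\sup_{x\in\mathcal D}|E_Ng(x,\xi)-Eg(x,\xi)|.$$
Apply Lemma 6 with $p=1$ and with $2u$ in place of $u$ to two classes. The first is the single function $g(0,\cdot)/M$. The second is
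$$\{(g(x,\cdot)-g(0,\cdot))/(Lr):x\in\mathcal D\}.$$
The set $\mathcal D$ has a net of radius $r2^{-j-1}$ with at most $(1+2^{j+2})^n\le e^{2n(j+1)}$ points. So $d=2n$ is admissible for the second class. Since $|S_N(h)|\le2N$, the bound of Lemma 6 may be replaced by $C\sqrt{ND}$. The two additional exceptional events have total probability at most $2e^{-2u}\le e^{-u}$. $\square$

**Proof of Corollary 1.** For $N\ge\tau$, the bound on $\Lambda_N$ in Section 2 shows that $e^{C_0\Lambda_N}$ is at most $(N/\tau)^{\eta/(1+\eta)}$ times a constant depending on $\eta$. This gives the first assertion. For the second, fix $u$ and choose $t$ with equality in (4). Then $t\to0$, so Theorems 1 and 2 apply for large $N$. $\square$

In the remaining proofs, KL denotes the Kullback–Leibler divergence. The information inequalities used can be found in [15, Chapter 2].

**Proof of Theorem 3.** Put $\varepsilon=1-\alpha$ and $k=\lfloor l/2\rfloor$. Form $k$ disjoint pairs of coordinates, and consider the sets containing exactly one coordinate from each pair and no others. A maximal packing and Hoeffding's inequality give a family $\Sigma$ of at least $e^{k/8}$ such sets with $|\sigma\cap\sigma'|\le3k/4$ for $\sigma\ne\sigma'$.

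Let $\beta=\alpha-14t$, which is at least $1/4$ for small $c$. Define $a\in(0,1/2)$ by $(1-a)^k(1-2a)^{l-k}=\beta$. Then $2al\ge1-\beta\ge\varepsilon$ and $(1-2a)^l\ge\beta^2\ge1/16$.

Let $B_i^-$ and $B_i^+$ be the subsets of $[0,1]^l$ on which $z_j\ge2a$ for all $j\ne i$, and $z_i\in[0,a)$ or $z_i\in[a,2a)$, respectively. They are disjoint. Their common volume $b=a(1-2a)^{l-1}$ satisfies $bk\ge\varepsilon/96$. Put $\theta=16t/(bk)$, so that $\theta\le1/2$ for small $c$. Let $P_\sigma$ have the density
$$1+\theta\sum_{i\in\sigma}\big(1_{B_i^+}-1_{B_i^-}\big).$$
Its KL divergence from the uniform law is at most the $\chi^2$ divergence, which equals $2\theta^2bk\le Ct^2/\varepsilon$.

Define $y_i^\sigma=a$ for $i\in\sigma$ and $y_i^\sigma=2a$ otherwise. The point $x^\sigma$ with $x_i^\sigma=y_i^\sigma-(2l)^{-1}\sum_jy_j^\sigma$ is nonnegative, and $f(x^\sigma)=y^\sigma$. Moreover,
$$P_\sigma\{f(x^{\sigma'})\le\xi\}=\beta+\theta b\,|\sigma\cap\sigma'|.$$
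This equals $\alpha+2t$ for $\sigma'=\sigma$ and is at most $\alpha-2t$ otherwise. So an estimate satisfying (1) identifies $\sigma$.

Let $\eta^j$ be independent with law $P_\sigma$, and let $U_j$ be further independent variables, uniform on $[0,1]$. Put $\xi^s=\eta^{J(s)}$, where $J(s)$ maximizes $U_j$ over $s-\tau<j\le s$. This sequence belongs to $\mathcal M(\tau,0)$. Since $P\{J(s+1)\ne J(s)\}=2/(\tau+1)$, the sample uses on average at most $3N/\tau$ of the $\eta^j$.

Conditioning on the $U_j$, we see that the law of the sample has KL divergence at most $CNt^2/(\tau\varepsilon)$ from its law in the uniform case. Fano's inequality gives
$$\frac12\le\frac{CNt^2/(\tau\varepsilon)+\ln2}{k/8}.$$
As $k\ge24$, the assertion follows. $\square$

**Proof of Theorem 4.** We pass Gaussian noise through a cascade of truncated moving averages. The cascade amplifies the mean while remaining uniformly mixing.

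*Construction.* Let $K\ge0$ be the largest integer with $4^K\le\sqrt{N/\tau}$, and let $m_j=4^j\tau$. Put $\phi_j=\Phi(m_{j+1})$ for $1\le j\le K$, put $\phi_{K+1}=0$, and define
$$\beta_j=\frac1{48}\sum_{q=j}^K\frac{\phi_q-\phi_{q+1}}{\sqrt q}\in[0,1/4].$$
Minkowski's inequality and summation by parts give
$$48\Big(\sum_{i\ge j}\beta_i^2\Big)^{1/2}\le\phi_j,\qquad\sum_j\beta_j\ge\frac1{96}\sum_{q=1}^K\frac{\phi_q}{\sqrt q}.\tag{15}$$
Grouping the terms of (2) by powers of four and using monotonicity, we also get
$$\Lambda_N\le C\sum_{q=0}^{2K+2}\frac{\Phi(m_q)}{\sqrt{q+1}}\le C\sum_{q=0}^{K+1}\frac{\Phi(m_q)}{\sqrt{q+1}}\le C\Big(1+\sum_j\beta_j\Big).\tag{16}$$

Let $\zeta_s$ be standard normal and $U_s$ uniform on $[0,1]$, all independent. Let $0\le\mu\le\mu_0=\sqrt{u/(10N)}$, and note that $\mu_0\le m_K^{-1/2}$. Write
$$(\mathsf A_jy)_s=\frac1{m_j}\sum_{i=m_j}^{2m_j-1}y_{s-i},$$
and let $\operatorname{cl}_j$ be truncation to $[-r_j,r_j]$, where $r_j=8m_j^{-1/2}$. Starting from the inputs $y_s^{K+1}=\zeta_s+\mu$, define
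$$y^j_s=y_s^{j+1}+\beta_j\operatorname{cl}_j\big((\mathsf A_jy^{j+1})_s\big),\qquad j=K,\dots,1,$$
$$\xi^s=\frac12\Big(U_s+1\Big\{\sum_{i=0}^{\tau-1}y^1_{s-i}>0\Big\}\Big).$$
This sequence is strictly stationary.

*Mixing.* Fix $j\le K$, a horizon $T$, and two input histories up to time $0$. Given a history, $(y_s^j)_{1\le s\le T}$ is a triangular bijective function of the inputs at times $1,\dots,T$. Indeed, $y_s^j-y_s^{K+1}$ depends only on earlier inputs.

Choose the inputs after the two histories so that the two paths $(y_s^j)_{1\le s\le T}$ coincide. For $j\le i\le K+1$, let $d_s^i$ be the absolute difference of the two values of $y_s^i$ when $1\le s\le T$, and zero otherwise. Then $d^j=0$ and
$$d^{i+1}\le d^i+b^i,\qquad b^i=\beta_i\big(2r_i1_{[1,2m_i]}+\mathsf A_id^{i+1}\big).$$
With norms taken in sequence spaces, this gives $\|d^{i+1}\|_1\le\frac43(\|d^i\|_1+8\sqrt{m_i})$. By induction, $\|d^i\|_1\le16\sqrt{m_i}$. Consequently
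$$\|b^i\|_1\le64\beta_i\sqrt{m_i},\qquad\|b^i\|_\infty\le48\beta_i/\sqrt{m_i},\qquad\sum_sb_s^ib_s^{i'}\le3072\,\beta_i\beta_{i'}2^{-|i-i'|}.$$
Since $d^{K+1}\le\sum_{i\ge j}b^i$, we obtain
$$\|d^{K+1}\|_2\le96\Big(\sum_{i\ge j}\beta_i^2\Big)^{1/2}\le2\phi_j.$$

Given a history and $y_1^j,\dots,y_{s-1}^j$, the variable $y_s^j$ is normal with variance one. Its two conditional means differ by $d_s^{K+1}$. By the chain rule, the two laws of $(y_s^j)_{1\le s\le T}$ have KL divergence at most $2\phi_j^2$. By Pinsker's inequality, their total variation distance is at most $\phi_j$, for every $T$. Averaging over one of the histories gives the same bound between the conditional and the unconditional law.

Now $\tau+2\sum_{1\le i<j}m_i\le m_j$. Hence, for $k\ge m_j$, the variables $(\xi^s)_{s\ge k}$ are functions of $(y_s^j,U_s)_{s\ge1}$. For $j=1$ this already holds when $k\ge\tau$. The mixing coefficient at lag $k$ is therefore

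- at most $\phi_1\le\Phi(k)$ for $\tau\le k<m_2$;
- at most $\phi_j\le\Phi(k)$ for $m_j\le k<m_{j+1}$, $j\le K$;
- zero for $k\ge m_{K+1}$.

So $\{\xi^s\}\in\mathcal M(\tau,\Phi)$.

*Amplification.* Every $y_s^j$ is a nondecreasing, piecewise linear function of $\mu$. A dot denotes its right derivative. Let $G_j$ be the event that $|(\mathsf A_jy^{j+1})_s|<r_j$ for all $-m_j<s\le0$. We have
$$|y_s^{j+1}-\zeta_s|\le\mu+\tfrac14\sum_{i>j}r_i\le3m_j^{-1/2}.$$
The averages defining $G_j$ involve at most $2m_j$ consecutive variables $\zeta_s$. By Kolmogorov's inequality, with probability at least $1/2$ all their partial sums are smaller than $2\sqrt{m_j}$ in modulus. In that case $|(\mathsf A_j\zeta)_s|<4m_j^{-1/2}$ for all $-m_j<s\le0$. Thus $P(G_j)\ge1/2$. Furthermore,
$$\min_{-m_j<s\le0}\dot y_s^j\ge(1+\beta_j1_{G_j})\min_{-m_{j+1}<s\le0}\dot y_s^{j+1}.$$

Put $Z=\tau^{-1/2}\sum_{-\tau<s\le0}(y_s^1-\zeta_s)$. This variable is independent of $(\zeta_s)_{-\tau<s\le0}$, and $|Z|\le3$. By Jensen's inequality,
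$$E\dot Z\ge\sqrt\tau\,E\prod_j(1+\beta_j1_{G_j})\ge\sqrt\tau\exp\Big(\tfrac14\sum_j\beta_j\Big).$$

Let $\mathcal N$ be the standard normal distribution function. Then $q(\mu):=P\{\xi^0>1/2\}=E\mathcal N(Z)$. The density of $\xi^0$ equals $2(1-q(\mu))$ on $[0,1/2]$ and $2q(\mu)$ on $(1/2,1]$, so it lies between $1/400$ and $2$. By symmetry, $q(0)=1/2$. Since $\mathcal N'\ge c$ on $[-3,3]$, integration over $\mu$ and (16) give
$$q(\mu_0)-\tfrac12\ge c\sqrt{\tau e^{c\Lambda_N}u/N}.$$

*Testing.* Put $\rho=(2q(\mu_0)-1)\min(\alpha,1-\alpha)$. For small $c$ we have $t\le\rho/5$.

For $\mu=0$ the law is uniform and $X(\alpha)=[0,1-\alpha]$. For $\mu=\mu_0$ we have $P\{\xi\ge1-\alpha\}=\alpha+\rho$. As the density is at most $2$, the two feasible sets, and also the two optimal values, are at distance at least $\rho/2>2t$. The point $1-\alpha+\rho/4$ lies outside $X(\alpha-t)$ for $\mu=0$ and inside $X(\alpha+t)$ for $\mu=\mu_0$. Thus none of the three requirements can be met for both laws at once.

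The sample is a function of the $U_s$ and of at most $N+m_{K+1}\le5N$ inputs. Its two laws therefore have KL divergence at most $5N\mu_0^2/2=u/4$. By the Bretagnolle–Huber inequality, the two failure probabilities add up to at least $\frac12e^{-u/4}$. For $u\ge2$ this exceeds $2e^{-u}$. $\square$

**Remarks.** 1. The bound for (1) in [7] depends on $n$ rather than on $l$, and this alternative is also available here. Assume i) and ii), and let every $f_i$ be Lipschitz on $\mathbb R_+^n$ with constant $\gamma_2$. Points with $\|x\|>c_1/\gamma_1$ are infeasible for both problems. For the other points, a net of radius $\eta$ with centres $x'$ gives brackets between the sets $V(f(x')\pm\gamma_2\eta\mathbf 1)$. Their width is at most $2\gamma_2\eta\vartheta_2\sum_i\prod_{v\ne i}c_v$. Using them instead of Lemma 7, one may replace $l$ in (4) by
$$n\ln\Big(e+\frac{4c_1\gamma_2\vartheta_2\sum_i\prod_{v\ne i}c_v}{\gamma_1(1-\alpha)}\Big).$$

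2. The constants multiplying $\Lambda_N$ in Theorems 1 and 4 differ, and the best one is not determined here. The dependence on $l$ and the factor $1-\alpha$ are shown to be optimal only for the inclusions (1), and only in the first term of (4). The lower bounds are of minimax type: the sequences in Theorem 4 depend on $N$ and $u$.
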